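# Shocks in the Mean Field Formalism of Multilayer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a very wide network, do the incoming weights of a neuron keep determining its outgoing weights during training? The mean field formalism of Nguyen (2019) presumes so: it writes the second-layer weights as a function of the first-layer weights and evolves this function by a transport equation. We show that this equation forms shocks from an i.i.d. initialization whose upper-layer weights have positive mean, for any number of layers from three on.

We treat tanh networks without trained biases, under the squared loss. The inputs are finitely many linearly independent vectors of norm $\sqrt d$, with fixed angles, that are weakly correlated or clustered by class. The labels are generic and exceed an explicit constant in magnitude. The outcome is governed by a spectral quantity $\kappa\ge1$ of the support vector machine of the data, which we assume non-degenerate. If $\kappa>1$, the map from initial to current first-layer weights reverses orientation on a non-vanishing fraction of the neurons at a time of exact order $d^{-\nu}$, where $\nu=\max\{\frac{\kappa-1}{\kappa+1},\frac{\kappa-2}{\kappa-1}\}$. No solution along characteristics, not even a measurable one, extends that far. If $\kappa=1$, no such fraction appears in vanishing time. For three layers with constant initial output weights and a shifted first activation, we also prove that no bounded weak solution reproduces the network's outputs through the shock.

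## 1 Introduction

One of the first descriptions of the mean field (MF) limit of a multilayer network was proposed, heuristically, by Nguyen [Ngu19]. It identifies a first-layer neuron with its incoming weight vector $w$ and a second-layer neuron with a function $f$, where $f(w)$ is the conditional mean of the weight joining the two. The function $f$ obeys a transport equation. The resulting *formal system* is predicted to describe training at all times.

The MF limit was later established rigorously in other variables, in which each neuron carries a fixed label [PN21, NP23]. One may be tempted to regard the two descriptions as the Eulerian and Lagrangian forms of one system. This requires that distinct neurons keep distinct incoming weights. Pham and Nguyen showed that the map from initial to current first-layer weights remains onto. We ask whether it remains one-to-one.

We find that it need not. The outgoing weight of a neuron acts as a private learning rate, so one neuron can overtake another. We determine when this happens for a class of training sets, and what it does to the formal system.

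### 1.1 Notations, definitions and conventions

Throughout, $\sigma=\tanh$, $\odot$ is the entry-wise product, and $\mathbf 1$ is the all-ones vector. We write $\mathbf E,\mathbf P$ for averages over the first layer and $\mathbb E$ for averages over the last hidden layer. A dot is a derivative in the training time $t$. A prime on a time-dependent quantity is a derivative in the fast time $\tau=t\,d$. The constants $C,c>0$ may change from line to line. In statements about large $d$, they do not depend on $d$.

### 1.2 A motivating example: one training point

Take $d=1$, the single input $x=1$, and a deterministic $f$. The transport equation becomes
$$\partial_tf+D(t)\,\sigma'(w)\,f\,\partial_wf=D(t)\,\sigma(w),$$
where $D$ is proportional to the residual. Suppose $D>0$. In the variables $\theta=\int D\,dt$ and $\xi=\int dw/\sigma'(w)$, this is the forced Burgers equation $\partial_\theta f+f\partial_\xi f=\sigma(w)$. Along characteristics, the slope $p=\partial_\xi f$ satisfies
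$$dp/d\theta=\sigma'(w)^2-p^2 .$$

A steeply decreasing initial profile therefore breaks. An i.i.d. initialization, however, corresponds to a constant profile, and then $p$ stays in $[0,1]$. A shock from i.i.d. weights must come from competition between training points.

### 1.3 Contributions

- For three layers and a smooth initialization, we find the exact lifespan of classical solutions of the formal system. The prediction of [Ngu19] holds during this lifespan (Theorem 1).
- Under Assumptions 1 and 2 below, and for almost all admissible labels, we find a sharp threshold and the exact time scale at which a non-vanishing fraction of the neurons is folded over (Theorem 2). The same holds at any larger depth (Theorem 4). Two training points suffice, and the fraction can be arbitrarily close to one half (Corollary 3).
- When the second layer is deterministic, we show that the true conditional mean of the weights is not a weak solution through the shock. In one such case we rule out every bounded weak solution (Theorem 5).

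The MF limit itself is not in question. What fails is its closure in terms of current weights.

### 1.4 Outline

Section 2 treats three layers, Section 3 treats general depth, and Section 4 concerns weak solutions. Four lemmas are proven in Appendices A and B.

### 1.5 Related works

Rigorous multilayer MF limits appear in [AOY19, SS22, FLYZ21, PN21, NP23]. We rely on the last two, and our use of degree theory follows the topological argument of [PN21]. The system of [AOY19] conditions on the value of the first-layer weight, as [Ngu19] does, but keeps that layer frozen. Our results indicate that an extension to a trained first layer must condition on more than the current value. To our knowledge, neither solvability nor breakdown of the formal system has been proven before.

The work [YPCZ25] shows that small-step training acts as a homeomorphism on neurons, where a neuron comprises both its incoming and outgoing weights. We study the projection to the incoming weights. A Burgers equation also appears in [Miy26], for a different object: the gradient of a coarse-grained loss, with the smoothing scale as time.

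The contrast between single-stream and multi-stream flow is classical for pressureless gases [Zel70, BG98]. Logarithmic growth along the maximum margin direction is known from [SHN+18]. We borrow the Lotka–Volterra Lyapunov function [Goh77] and the asymptotic integration method of [Lev48].

## 2 Shocks in three-layers fully-connected networks

### 2.1 Setting

**The network.** Consider
$$\hat y_n(x)=\tfrac1n\langle\beta,\sigma(h_2)\rangle,\qquad h_2=\tfrac1nW_2\sigma(h_1),\qquad h_1=W_1x+b\mathbf 1 .$$
The shift $b\in\mathbb R$ is fixed, and $b=0$ gives the network of [Ngu19, Section 2]. We run SGD with the loss $\frac12(y-\hat y)^2$ on samples drawn uniformly from $(x_k,y_k)_{k\le N}$, where $y_k\neq0$. The gradients of $W_1,W_2,\beta$ are scaled by $n,n^2,n$ respectively. Put
$$\chi_k=\operatorname{sign}y_k,\qquad z_k(w)=\chi_k(\langle w,x_k\rangle+b).$$

**The formal system.** The vector $w^0\in\mathbb R^d$ is a non-degenerate Gaussian. The pair $(f^0,\beta^0)$ is defined on a separate probability space $\Omega$. We assume that $\beta^0$ is sub-Gaussian, and that $f^0$ and its first two derivatives are bounded by a constant. We view $f^t$ as a map from $\mathbb R^d$ to $\mathcal H=L^2(\Omega)$.

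With $u^t=f^t(w^t)$, and using that $\sigma$ is odd, the forward and backward passes read
$$H_k=\mathbf E[u^t\sigma(z_k(w^t))],\qquad r_k=|y_k|-\mathbb E[\beta^t\sigma(H_k)],\qquad D_k=\tfrac1Nr_k\beta^t\sigma'(H_k),$$
$$\Phi^t(w)=\sum_kD_k\,\sigma(z_k(w)),\qquad V^t(w,u)=\nabla_w\langle u,\Phi^t(w)\rangle_{\mathcal H}.$$
The evolution proposed in [Ngu19, Section 2.2] is
$$\dot w^t=V^t(w^t,f^t(w^t)),\qquad \partial_tf^t+\big(V^t(w,f^t)\cdot\nabla\big)f^t=\Phi^t,\qquad \dot\beta^t=\tfrac1N\sum_kr_k\sigma(H_k).\tag{1}$$

A solution on $[0,T]$ is *classical* if $f$ is $C^1$ with $f$ and $\nabla f$ bounded. It is *mild* if each $f^t$ is merely measurable and the transport equation is replaced by
$$f^t(w^t)=f^0(w^0)+\int_0^t\Phi^{s}(w^{s})\,ds\quad\text{almost surely, for each }t\le T.$$

**The MF ODEs.** Dropping the requirement that $u^t$ be a function of $w^t$ gives
$$\dot w^t=V^t(w^t,u^t),\qquad \dot u^t=\Phi^t(w^t),\qquad u^0=f^0(w^0),\tag{2}$$
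with the same equation for $\beta$. We use the following known result.

**Fact** ([NP23, Sections 3–5]; see [PN21] for bounded weights). *The ODEs (2) have a unique solution on $[0,\infty)$. Initialize the network by sampling its neurons, with $(W_2)_{ji}=f_j^0(w_i^0)$. When $f^0$ is constant, one may instead take i.i.d. sub-Gaussian entries with that mean. Let $n\to\infty$, with a step size equal to a negative power of $n$. Then the output at time $t$, at any fixed input, converges in probability to the output of (2). The same holds at any depth.*

These works assume that the loss has a bounded derivative. Outputs here stay bounded on bounded time intervals, so the squared loss may be replaced by a Huber loss.

Every mild solution of (1) solves (2). Hence a mild solution exists on $[0,T]$ only if, in (2), $u^t$ is almost surely a function of $w^t$ for all $t\le T$. The loss $\mathcal R=\frac1{2N}\sum_kr_k^2$ of (2) satisfies
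$$-\dot{\mathcal R}=\mathbf E|\dot w|^2+\mathbf E\|\dot u\|^2+\|\dot\beta\|^2.\tag{3}$$

### 2.2 The shock time

Let $W^t$ be the map $w^0\mapsto w^t$ defined by (2). Put
$$J^t=\det\nabla W^t,\qquad T_*=\sup\Big\{T:\ \inf_{t\le T,\,w^0}J^t(w^0)>0\Big\}.$$
We call a neuron *reversed* at time $t$ if $J^t(w^0)<0$.

**Theorem 1.**

(a) *We have $T_*>0$. For every $T<T_*$, the system (1) has a unique classical solution on $[0,T]$, and its output is the limit of the network's output.*

(b) *If $T_*<\infty$, then $\int_0^{T_*}\|\nabla f^t\|_\infty\,dt=\infty$.*

(c) *Almost every neuron reversed at time $t$ shares its incoming weights with at least two others, and their outgoing weights are pairwise distinct. If some neuron is reversed at time $t$, then (1) has no mild solution on $[0,t]$.*

We now turn to i.i.d. weights, for which we let $d$ grow after $n\to\infty$.

**Assumption 1.** The entries of $W_1$ are i.i.d. $\mathsf N(0,\varsigma^2/d)$ with $\varsigma>0$. Those of $W_2$ and $\beta$ are i.i.d. sub-Gaussian, with means $\mu>0$ and $m>0$ respectively. Thus $f^0\equiv\mu$. With $\Gamma(h)=m\sigma(h)$, the labels do not depend on $d$ and satisfy
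$$\bar r_k:=|y_k|-\Gamma(\mu)>0 .$$

The weight distributions in the experiments of [Ngu19] are of this kind, with $\mu=m=1$.

**Assumption 2.** The matrix $G_{jk}=\chi_j\chi_k\langle x_j,x_k\rangle/d$ does not depend on $d$, is positive definite, and has unit diagonal. One of the following holds:

- **(A)** $\sum_{j\ne k}|G_{jk}|<1/3$ for every $k$;
- **(B)** whenever $G_{jk}<0$, we have $G_{ij}+G_{ik}\ge0$ for every $i$.

Finally, let $\alpha$ maximize $\sum_k\alpha_k-\frac12\alpha^\top G\alpha$ over $\alpha\ge0$. We assume $(G\alpha)_k>1$ whenever $\alpha_k=0$.

For positively correlated inputs, (B) says that each input is at least as close to every member of its own class as to any member of the other class. It holds for any two linearly independent inputs and for equicorrelated inputs with positive correlation.

The vector $\alpha$ is the dual solution of the hard-margin support vector machine. It satisfies $G\alpha\ge\mathbf 1$ and $\alpha\odot G\alpha=\alpha$. The matrix $M=G\operatorname{diag}(\alpha)$ is similar to a positive semidefinite matrix. Let $\kappa$ be its top eigenvalue and $\Pi$ the corresponding spectral projection. Equivalently,
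$$\kappa=\Big\|\frac1d\sum_k\alpha_kx_kx_k^\top\Big\|_{\rm op}.$$
Since $M^2\mathbf 1=M\mathbf 1\neq0$, we have $\kappa\ge1$, and $\Pi\mathbf 1=0$ if $\kappa>1$.

Define
$$g_1=\Big(\frac1{\bar r_k}\Big)_k,\qquad g_2=\Big(\frac{\alpha_k}{\bar r_k}\Big[\frac1{\bar r_k}-\frac{\Gamma''(\mu)}{\Gamma'(\mu)^2}\Big]\Big)_k,\qquad v_*=\begin{cases}\Pi g_1,&\kappa\le3,\\ \Pi g_2,&\kappa>3.\end{cases}$$
Some column $k$ of $\Pi$ is non-zero, and necessarily $\alpha_k>0$. The $k$-th entries of $g_1$ and $g_2$ are then strictly monotone in $|y_k|$, because $\Gamma''(\mu)\le0$. So $v_*\ne0$ for Lebesgue-almost every choice of the magnitudes $|y_k|$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

(a) *Suppose $\kappa>1$ and $v_*\neq0$. Put*
$$t_d=d^{-\nu},\qquad \nu=\max\Big\{\frac{\kappa-1}{\kappa+1},\frac{\kappa-2}{\kappa-1}\Big\}.$$
*For each $\theta>0$, the limit $F(\theta)=\lim_{d\to\infty}\mathbf P(J^{\theta t_d}<0)$ exists. It satisfies $F(0+)=0$ and $F(\infty)\in(0,1)$. In particular, there is $C$ such that (1) has no mild solution on $[0,Cd^{-\nu}]$ for all large $d$.*

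(b) *If $\kappa>1$ and $t=o(t_d)$, or if $\kappa=1$ and $t=o(1)$, then $\mathbf P(J^{s}>0\text{ for all }s\le t)\to1$.*

**Corollary 3.** *Let Assumptions 1 and 2 hold.*

(a) *If all inner products $\langle x_j,x_k\rangle$ are positive and both label signs occur, then $\kappa>1$.*

(b) *If $\langle x_j,x_k\rangle=\gamma d$ for $j\ne k$, with $\gamma\in(0,1)$, and the classes have equal size, then $\kappa=1+N\gamma/(1-\gamma)$. If also $b=0$, then $F(\infty)\to1/2$ as the $|y_k|$ tend to a common value above $\Gamma(\mu)$ with $v_*\neq0$.*

(c) *Suppose $G_{jk}=-\gamma<0$ for some $j,k$ with $\alpha_j>0$. Then, whatever $\kappa$ is, for almost all label magnitudes there is $C$ such that (1) has no mild solution on $[0,Cd^{-\gamma}]$ for all large $d$.*

For two inputs with labels of opposite signs and cosine $\gamma\in(0,1/2]$, the exponent $\nu$ is exactly $\gamma$.

### 2.3 From the MF ODEs to the shock: a derivation

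#### Proof of Theorem 1

Regard $\Phi$ as given by the solution of (2). On bounded time intervals, its derivatives in $w$ are bounded. So the equation for $(w,u)$ has a $C^1$ flow. Moreover $u^t$, $\dot w^t$ and the $w^0$-derivatives of $(w^t,u^t,\dot w^t)$ are bounded uniformly in $w^0$. Hence $J^t$ is Lipschitz in $t$, uniformly in $w^0$, and $T_*>0$. Since $W^t-\mathrm{id}$ is bounded, $W^t$ is proper and has degree one.

For $t<T_*$, $W^t$ is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism. Then $f^t=u^t\circ(W^t)^{-1}$ is a classical solution. Any other classical solution solves (2) along its characteristics, so it coincides with this one. The Fact completes (a).

Liouville's formula gives $|\partial_t\log J^t|\le C(1+\|\nabla f^t\|_\infty)$. If the integral in (b) were finite, $J$ would be bounded below up to $T_*$, and so slightly beyond it. This proves (b).

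By Sard's theorem, almost every reversed neuron is mapped to a regular value of $W^t$. The fiber of this value is finite, and the signs of $J^t$ on it sum to one. It therefore contains at least two further points. Their values of $u^t$ are pairwise distinct, because the flow of $(w,u)$ is injective. Near this value, the local inverse branches of $W^t$ each carry a positive density and different values of $u^t$. So $u^t$ is not almost surely a function of $w^t$, which proves (c). ∎

#### Fast variables

Put $\epsilon=1/d$ and $z=(z_k(w^t))_k$. The initial value $a=z(0)$ has the law $\mathsf N(b\chi,\varsigma^2G)$, which does not depend on $d$. In the fast time, (2) becomes
$$z'=G\lambda,\qquad u'=\epsilon\sum_kD_k\sigma(z_k),\qquad\text{where }\ \lambda_k=q_k\sigma'(z_k),\quad q_k=\langle u,D_k\rangle.\tag{4}$$
The component of $w$ orthogonal to the inputs neither moves nor enters (4). Hence $J=\det\partial_az$.

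Define
$$\eta_k=\mathbf E[1-\sigma(z_k)],\qquad Q_k(\eta)=\frac\mu N\big(|y_k|-\Gamma(\mu-\mu\eta)\big)\Gamma'(\mu-\mu\eta),\qquad \bar q_k=Q_k(0).$$
We allow $\epsilon=0$. This is the *frozen system*, in which $u\equiv\mu$, $\beta\equiv\beta^0$ and $q_k=Q_k(\eta_k)$ for all neurons. The *intermediate regime* refers to any sequence with $\tau\to\infty$ and $\epsilon\tau\to0$.

**Lemma 1.** *There is $t_0>0$ such that the following hold for $\epsilon\in[0,1]$ and $\epsilon\tau\le t_0$, with constants independent of $a$. Here $R=1+|a|_\infty$.*

(i) *$1/C\le q_k\le C$ and $q_k=Q_k(\eta_k)+O(\epsilon\tau)$.*

(ii) *$1-\sigma(z_k)\le e^{CR}/(1+\tau)$, $\ \eta_k\le C/(1+\tau)$, and $|q'|\le C(\epsilon+(1+\tau)^{-2})$.*

(iii) *The vectors $e_k=D_k/q_k\in\mathcal H$ satisfy $e_k=e_1+O(\epsilon)$ and $e_1=e_*+O(\epsilon\tau)$, for a fixed $e_*\ne0$.*

By (i) and Gronwall's lemma, solutions converge to those of the frozen system on bounded $\tau$-intervals as $\epsilon\to0$. From now on $a$ is fixed, and constants may depend on it.

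**Lemma 2.** *Put $s=\log(1+\tau)$ and $\omega=2(1+\tau)\lambda$. For $\epsilon\tau\le t_0$,*
$$|\omega-\alpha|\le C(e^{-cs}+\epsilon e^s).$$

**Lemma 3.** *There are $c_0\in\mathbb R$ and $c_1>0$ such that, in the intermediate regime,*
$$(\log q)'=\epsilon(c_0\mathbf 1-c_1g_1)-\tfrac N4\tau^{-2}g_2+o(\epsilon+\tau^{-2}).$$

#### Proof of Theorem 2

**Step 1: the linearization at fixed outgoing weights.** Let $P$ solve
$$P'=-2G\operatorname{diag}(\lambda\odot\sigma(z))P,\qquad P(0)=I.$$
Then $\det P>0$, and
$$\frac{dP}{ds}=-(M+E)P,\qquad E=G\operatorname{diag}(\omega\odot\sigma(z)-\alpha).$$
Lemmas 1 and 2 give $|E|\le C(e^{-cs}+\epsilon e^s)$, so $\int|E|\,ds\le C$.

We have $|e^{-Ms}|\le C$ and $|Me^{-Ms}|\le Ce^{-cs}$. By Duhamel's formula, $|P|\le C$ and $|MP|\le C(e^{-cs}+\epsilon e^s)$, after decreasing $c$. Since $\operatorname{diag}(\alpha)=G^{-1}M$, we obtain
$$|\operatorname{diag}(\lambda)P|\le C\big((1+\tau)^{-1-c}+\epsilon\big).\tag{5}$$

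The matrix $\tilde P=e^{-\kappa s}P^{-1}$ satisfies
$$\tilde P(s)=e^{(M-\kappa)s}+\int_0^s\tilde P(s')E(s')\,e^{(M-\kappa)(s-s')}\,ds'.\tag{6}$$
It is therefore bounded. For the frozen system, define
$$\Lambda_a=\Big(I+\int_0^\infty\tilde PE\,ds\Big)\Pi,\qquad \ell_a=\int_0^\infty\lambda^\top P\,d\tau,\qquad K_a=\|e_*\|^2\,\ell_a\Lambda_a .$$
In (6), the range $s'\ge S$ contributes $O(e^{-cS}+\epsilon\tau)$, and $e^{(M-\kappa)s}\to\Pi$. Hence $\tilde P\to\Lambda_a$ in the intermediate regime.

**Step 2: the full linearization.** Write $\partial_az=PY$ and $\partial_au=\epsilon U$. Then $J$ has the sign of $\det Y$. Let $\mathcal E:\mathbb R^N\to\mathcal H$ have columns $e_k$. Differentiating (4) in $a$, and using $\sigma''=-2\sigma\sigma'$, gives
$$Y'=\epsilon\,\mathcal BU,\qquad U'=\mathcal CY,\qquad Y(0)=I,\quad U(0)=0,\tag{7}$$
where
$$\mathcal B=P^{-1}G\operatorname{diag}(\lambda)\,\mathcal E^*,\qquad \mathcal C=\mathcal E\operatorname{diag}(\lambda)P.$$

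Put $p=P^{-1}z'$. By Lemma 1(iii),
$$\mathcal B=p\,\langle e_1,\cdot\rangle+O\big(\epsilon(1+\tau)^{\kappa-1}\big).\tag{8}$$
Differentiating $z'=G\lambda$ in time shows that $p$ changes only through the motion of $q$:
$$p'=P^{-1}G\operatorname{diag}(\lambda)\,(\log q)'.\tag{9}$$
Thus $|p'|\le C(1+\tau)^{\kappa-1}(\epsilon+(1+\tau)^{-2})$, and
$$\epsilon\int_0^\tau|\mathcal B|\le C\Big(\epsilon\tau+\epsilon^2(1+\tau)^{\kappa+1}+\epsilon\tau\int_0^\tau(1+\tau')^{\kappa-3}d\tau'\Big).\tag{10}$$

For $\kappa>1$, let
$$T=t_d/\epsilon=\min\{\epsilon^{-2/(\kappa+1)},\ \epsilon^{-1/(\kappa-1)}\}.$$
The right side of (10) is bounded for $\tau\le\theta T$, and it tends to zero for $\tau=o(T)$. For $\kappa=1$, it tends to zero whenever $\epsilon\tau\to0$.

By (5), $\int|\mathcal C|\le C$. Gronwall's lemma then bounds $Y$ and $U$ in all these ranges, and shows that $Y\to I$ uniformly whenever (10) tends to zero. Dominated convergence in $a$ proves part (b).

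**Step 3: the critical scale.** Let $\kappa>1$. We have $\Lambda_aM=\kappa\Lambda_a$ and $\Lambda_a\mathbf 1=0$. By (9) and Lemmas 2 and 3, in the intermediate regime,
$$p'=-\tfrac\kappa2\,\tau^{\kappa-1}\Lambda_a\big(c_1\epsilon g_1+\tfrac N4\tau^{-2}g_2\big)+o\big(\tau^{\kappa-1}(\epsilon+\tau^{-2})\big).$$
Note that $\epsilon T\log T\to0$, $\ \epsilon^2T^{\kappa+1}\to1_{\kappa\le3}$ and $\epsilon T^{\kappa-1}\to1_{\kappa\ge3}$. Integrating twice gives
$$\epsilon\int_0^{\theta T}p\,d\tau\to-\Lambda_a\,g(\theta),$$
where
$$g(\theta)=1_{\kappa\le3}\,\frac{c_1\theta^{\kappa+1}}{2(\kappa+1)}\,\Pi g_1+1_{\kappa\ge3}\,\frac{N\kappa\,\theta^{\kappa-1}}{8(\kappa-1)(\kappa-2)}\,\Pi g_2 .$$

Fix $S$. On $[0,S]$, we have $Y\to I$, and $\mathcal C$ converges to $e_*\lambda^\top P$ of the frozen system. Together with (5), this gives
$$\limsup_{\epsilon\to0}\ \sup_{S\le\tau\le\theta T}|U(\tau)-e_*\ell_a|\le CS^{-c}.$$
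The interval $[0,S]$ contributes $o(1)$ to $Y$. The error term in (8) contributes $O(\epsilon^2T^\kappa)=o(1)$. Letting $\epsilon\to0$ and then $S\to\infty$ in (7), we get
$$Y(\theta T)\to I-\|e_*\|^2\Lambda_ag(\theta)\,\ell_a,\qquad\text{hence}\qquad \det Y(\theta T)\to1-K_a\,g(\theta).\tag{11}$$

**Step 4: the sign.** The last ingredient is the following.

**Lemma 4.** *Let $\kappa>1$. The row vector $K_a$ is real analytic in $a$, and for each $a$ it is continuous in the labels. For every non-zero $v$ in the range of $\Pi$, the function $a\mapsto K_av$ takes both signs.*

It follows that $K_ag(\theta)\neq1$ and $K_av_*\ne0$ almost surely. By (11),
$$F(\theta)=\mathbf P(K_ag(\theta)>1).$$
So $F(0+)=0$ and $F(\infty)=\mathbf P(K_av_*>0)\in(0,1)$. Theorem 1(c) completes part (a). ∎

#### Proof of Corollary 3

(a) Since $G\alpha\ge\mathbf 1$, the support of $\alpha$ meets both classes. The Rayleigh quotient of $\operatorname{diag}(\alpha)^{1/2}G\operatorname{diag}(\alpha)^{1/2}$ at $(\chi_k\sqrt{\alpha_k})_k$ is
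$$\frac{\sum_{j,k}\alpha_j\alpha_k|G_{jk}|}{\sum_k\alpha_k}>\frac{\alpha^\top G\alpha}{\sum_k\alpha_k}=1 .$$

(b) Here $\alpha=\mathbf 1/(1-\gamma)$ and $M=I+\frac\gamma{1-\gamma}\chi\chi^\top$. This gives $\kappa$, and $v_*$ is a multiple of $\chi$. At equal magnitudes, a permutation exchanging the classes preserves the frozen system and the law of $a$, and it sends $\chi$ to $-\chi$. So $K_a\chi$ has a symmetric law with no atom at zero. Continuity in the labels gives the claim.

(c) Consider a test neuron with $z_i\equiv+\infty$ for $i\notin\{j,k\}$. It moves in the field of the others and obeys (4) with the $2\times2$ block of $G$. This block satisfies Assumption 2, with top eigenvalue $(1+\gamma)/(1-\gamma)$ and eigenvector $(1,-1)$.

The proofs of Lemmas 1–4 and Steps 1–3 apply to this neuron, with the block's own $\alpha$ and $M$. The vectors $g_1,g_2$ come from the field, and are simply restricted to $\{j,k\}$. Since $\alpha_j>0$, each has two different entries for almost all magnitudes. So the $2\times2$ Jacobian is negative somewhere, at a time $O(d^{-\gamma})$.

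Now fix $d$ and let $a_i\to+\infty$ for $i\notin\{j,k\}$. The solution and its variational equation converge, and in the limit the variations of these $z_i$ enter no right-hand side. So $J$ converges to the $2\times2$ determinant. It is therefore negative at some finite $a$, and Theorem 1(c) applies. ∎

### 2.4 Discussions

**The mechanism.** The exponent can be read from a competition. Initial differences between neurons contract like $\tau^{-\kappa}$ in the most stable direction. The residuals rotate at a rate $d^{-1}+\tau^{-2}$, and each neuron follows with a lag that depends on its outgoing weights. These weights differ by about $d^{-1}$, so the lags differ by about $\tau d^{-1}(d^{-1}+\tau^{-2})$. Neurons cross when this exceeds $\tau^{-\kappa}$.

**A repair.** Adding a frozen copy of $w^0$ to the state of each neuron removes the shock. The result is the labelled system (2).

**Scope.** Labels of equal magnitude are covered by Theorem 2(a) only when $\kappa>3$ and $\Pi\alpha\neq0$. Conditions (A) and (B) serve only to keep neurons from being pushed ever deeper onto the wrong side of an input. We do not treat general Gram matrices, trained biases, or the ReLU.

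## 3 Shocks in multilayer fully-connected networks

Take $L\ge3$ hidden layers, with $h_\ell=\frac1nW_\ell\sigma(h_{\ell-1})$. All $W_\ell$ with $\ell\ge2$ are initialized and scaled like $W_2$. In the formal system of [Ngu19, Section 3], this means $f^0_\ell\equiv\mu$.

By the degeneracy of i.i.d. initializations [NP23, Section 5], the neurons within each layer $2,\dots,L-1$ behave identically in the limit. Thus $\mathcal H=\mathbb R$. The upper layers reduce to $\vartheta=(\mu_3,\dots,\mu_L,\beta)$, with $\mu_\ell^0=\mu$, where only $\mu_L$ and $\beta$ are random. Put
$$\Gamma_\vartheta(h)=\mathbb E\big[\beta\,\sigma(\mu_L\sigma(\cdots\mu_3\sigma(h)))\big].$$
The MF ODEs are (2) with
$$r_k=|y_k|-\Gamma_\vartheta(H_k),\qquad D_k=\tfrac1Nr_k\Gamma_\vartheta'(H_k),\qquad \dot\vartheta=\tfrac1N\sum_kr_k\nabla_\vartheta\Gamma_\vartheta(H_k),$$
where the gradient is taken in $L^2$ for the random components. A solution of the multilayer formal system solves these ODEs along its characteristics. It therefore requires $u^t=f_2^t(w^t)$.

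**Theorem 4.** *Replace $\Gamma$ by $\Gamma_{\vartheta^0}$, including in Assumption 1. Then Theorem 1(c), Theorem 2 and Corollary 3 hold for every $L\ge3$, with the same $\kappa$ and $\nu$.*

*Proof.* The upper layers enter the proofs only through the properties of $\Gamma$, Lemma 3, and Steps 1 and 4 of the proof of Lemma 1. We check each in turn.

The function $\Gamma$ is odd with $\Gamma'>0$. It is concave on $(0,\infty)$, being a composition of increasing concave maps.

Let $\bar\beta=1+|\beta^0|$. The identity (3) holds with $\dot\vartheta$ in place of $\dot\beta$, so the residuals are bounded. Proceeding from the top layer down, for $t\le1$,
$$|\dot\beta|\le C,\qquad|\dot\mu_L|\le C\bar\beta,\qquad |\dot\mu_\ell|\le C\ \ (\ell<L),\qquad|\dot u|\le C.$$
Derivatives of $\Gamma_\vartheta$ in $h$, and their first derivatives in $t$, are expectations of quantities bounded by polynomials in $\bar\beta$. The formula
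$$q_k=\frac uN\big(|y_k|-\Gamma_\vartheta(H_k)\big)\Gamma'_\vartheta(H_k)$$
then gives Lemma 1(i) and the bound (13) below. Lemma 1(iii) holds because $e_k=1/u$ for every $k$.

In the intermediate regime, $\dot u\to\bar r\,\Gamma'(\mu)$ and $\dot\vartheta\to\bar r\,\nabla_\vartheta\Gamma(\mu)$, where $\bar r=\frac1N\sum_k\bar r_k$. The computation in Appendix A.3 then yields Lemma 3 with
$$c_1=\bar r\,\big(\Gamma'(\mu)^2+\|\nabla_\vartheta\Gamma(\mu)\|^2\big)>0.\qquad∎$$

## 4 Validity of the formalism past the shock

One might hope to continue (1) as a system of conservation laws, with $f$ as the conditional mean that [Ngu19] intends. Assume $\mathcal H=\mathbb R$. This is the case if $L\ge3$, or if $L=2$ and $\beta^0$ is constant.

A *weak solution* on $[0,T]$ consists of probability measures $\rho^t$, a bounded measurable $f$, and upper-layer weights solving their ODEs, such that
$$\partial_t\rho+\operatorname{div}(\rho f\nabla\Phi)=0,\qquad \partial_t(\rho f)+\operatorname{div}(\rho f^2\nabla\Phi)=\rho\,\Phi .\tag{12}$$
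Here $\Phi$ is computed from the solution itself. The equations hold with the given initial data, in integrated form on every $[0,t]$, against all bounded $C^1$ test functions with bounded derivatives.

The natural candidate is the true state: $\bar\rho^t=\operatorname{Law}(w^t)$ and $\bar f^t(w)=\mathbf E[u^t\mid w^t=w]$, computed from (2). It reproduces the forward pass exactly.

**Theorem 5.** *Let Assumptions 1 and 2 hold with $\mathcal H=\mathbb R$. Suppose that some neuron is reversed at a time $T\le t_0$, as Theorems 2 and 4 provide for large $d$ when $\kappa>1$ and $v_*\ne0$.*

(a) *The true state is not a weak solution on $[0,T]$. The true rate of decrease of the loss exceeds the rate that the formal system assigns to this state by*
$$\mathcal V^t=\mathbf E\big[\,|\nabla\Phi^t(w^t)|^2\operatorname{Var}(u^t\mid w^t)\big],$$
*and $\mathcal V^t>0$ for $t$ near $T$.*

(b) *Let $L=2$ and $b=1$. Then every weak solution on $[0,T]$ has an output that differs from the limiting output of the network, at some time $t\le T$ and some input $x\in\mathbb R^d$.*

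*Proof.* (a) We have $\dot w=u\nabla\Phi$, so
$$\mathbf E|\dot w|^2=\mathbf E|\bar f\,\nabla\Phi|^2+\mathcal V.$$
The other terms of (3) are determined by the state. This gives the formula for the excess.

On $[0,t_0]$, each $D_k=q_k/u$ is non-zero. The inputs are linearly independent, so $\nabla\Phi$ vanishes nowhere. Reversal persists for $t$ near $T$, and Theorem 1(c) gives $\mathcal V^t>0$ there.

By (2), the true state satisfies (12) with the extra term $\operatorname{div}(\bar\rho\operatorname{Var}(u\mid w)\nabla\Phi)$ on the left of the second equation. Testing against $\Phi$ leaves the defect $\int_0^T\mathcal V^t\,dt>0$.

(b) Suppose that a weak solution has the true outputs $\hat y(x)=\beta\sigma(H(x))$ for all $x$ and all $t\le T$, where
$$H(x)=\int\sigma(\langle w,x\rangle+1)\,f(w)\,\rho(dw).$$
Both solutions satisfy
$$\tfrac12\partial_t\beta^2=\tfrac1N\sum_k(y_k-\hat y(x_k))\,\hat y(x_k),$$
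and the true $\beta$ is positive on $[0,t_0]$. So they have the same $\beta$, hence the same $H$ and the same $\Phi$.

The velocity $f\nabla\Phi$ is bounded. Test the first equation of (12) with $\varphi/(1+\varphi/j)$, where $\varphi=\exp\sqrt{1+|w|^2}$, and let $j\to\infty$. Gronwall's lemma shows that $\rho^t$ has an exponential moment.

The $i$-th derivative of $H$ at $x=0$ is $\sigma^{(i)}(1)\int w^{\otimes i}f\,d\rho$. The factor $\sigma^{(i)}(1)$ is a non-zero integer polynomial evaluated at the transcendental number $\tanh1$, so it does not vanish. Hence $f\rho$ and $\bar f\bar\rho$ have the same moments, and they are equal.

The first equation of (12) now gives $\rho=\bar\rho$. The weak solution is thus the true state, contradicting (a). ∎

The shift in (b) is used because, for $b=0$, the outputs see only the odd part of $f\rho$. The discrepancies in Theorem 5 do not depend on the width. We do not claim that they stay bounded away from zero as $d\to\infty$.

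## A Estimates on the fast dynamics

### A.1 Proof of Lemma 1

**Step 1: the upper layers.** Let $\bar\beta=1+|\beta^0|$, which has all moments. By (3), $|r_k|\le C$. So for $t\le1$,
$$|\dot\beta|\le C,\qquad|\dot u|\le C\bar\beta,\qquad H_k=\mu-\mu\eta_k+O(t\bar\beta).$$
This gives $q_k=Q_k(\eta_k)+O(t)$. By Assumption 1, $Q_k>0$ on $[0,2]$, so (i) holds for small $t_0$. We also choose $t_0$ so that $\mathbb E\beta^t>0$.

Next, $|\sigma(z_k)'|=\sigma'(z_k)|(G\lambda)_k|\le C|\lambda|^2$. Hence $|H_k'|\le C\bar\beta(\epsilon+\mathbf E|\lambda|^2)$, and
$$|q'|\le C(\epsilon+\mathbf E|\lambda|^2).\tag{13}$$
By (3), which has the same form in the frozen system, $-\mathcal R'\ge\mathbf E[\lambda^\top G\lambda]$. Therefore $\int|q'|\,d\tau\le C$.

**Step 2: we claim that $z_k\ge-CR$ at all times.** Write $z=a+GA$, where $A_k=\int_0^\tau\lambda_k$ is increasing. We use $e^{-2|z|}\le\sigma'(z)\le4e^{-2|z|}$.

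Assume (A). Let $\delta<1/3$ be the largest of the sums in (A), and put $\bar A=\max_jA_j$. Then $|z_k-A_k|\le R+\delta\bar A$. At a maximizing index, this gives $\bar A'\le Ce^{2R}e^{-2(1-\delta)\bar A}$ almost everywhere. So
$$2\bar A\le\frac{\log(1+\tau)}{1-\delta}+CR.$$
Consequently $(e^{2A_k})'\ge e^{-CR}(1+\tau)^{-\delta/(1-\delta)}$, and
$$2A_k\ge\frac{1-2\delta}{1-\delta}\log(1+\tau)-CR.$$
Hence $2z_k\ge\frac{1-3\delta}{1-\delta}\log(1+\tau)-CR\ge-CR$.

Assume (B). Take $j$ with $G_{jk}<0$, and put $h=1+G_{jk}>0$. Then
$$z_j+z_k\ge-2R+h(A_j+A_k).$$
While $z_k\le0$, it follows that $\lambda_j\le Ce^{4R}e^{-2h(A_j+A_k)}\lambda_k$. Equivalently,
$$(e^{2hA_j})'\le Ce^{4R}\,(-e^{-2hA_k})'.$$
So $A_j$ grows by at most $CR$ on any interval on which $z_k\le0$. Only such $A_j$ can decrease $z_k$, and a maximal such interval starts with $z_k\ge-R$. The claim follows.

**Step 3: decay.** Let $\Psi=\sum_kq_k(1-\sigma(z_k))$. By Step 2,
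$$\sigma'(z_k)=(1+\sigma(z_k))(1-\sigma(z_k))\ge e^{-CR}(1-\sigma(z_k)).$$
Hence
$$\Psi'\le-\lambda^\top G\lambda+C|q'|\Psi\le-e^{-CR}\Psi^2+C|q'|\Psi.$$
Since $\int|q'|\le C$, we get $\Psi\le e^{CR}/(1+\tau)$. The same bound holds for $|\lambda|$. Averaging over the Gaussian $a$ and using (13) proves (ii).

**Step 4: the vectors $e_k$.** Let $\bar u=\mathbf Eu$. Since $t\eta_k\le C\epsilon$,
$$H_k=\bar u-\mu\eta_k+O(\epsilon\bar\beta).$$
Consider
$$\sigma'(\bar u-\mu\eta)-\sigma'(\bar u)\,\frac{\sigma'(\mu-\mu\eta)}{\sigma'(\mu)}.$$
It vanishes when $\eta=0$ and when $\bar u=\mu$, and its mixed derivative is bounded. It is therefore $O(|\bar u-\mu|\eta)$.

Thus $\sigma'(H_k)=\zeta_k\sigma'(\bar u)+O(\epsilon\bar\beta)$, for a non-random $\zeta_k\in[1/C,C]$. The factor $\zeta_k$ cancels in
$$e_k=\frac{\beta\sigma'(H_k)}{\langle u,\beta\sigma'(H_k)\rangle}.$$
This proves (iii), with $e_*=\beta^0/(\mu m)$. ∎

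### A.2 Proof of Lemma 2

By Lemma 1, $\omega$ is bounded, and
$$\frac{d}{ds}\log\omega_k=1-(G\omega)_k+\varrho_k,$$
where
$$\varrho_k=(1-\sigma(z_k))(G\omega)_k+e^s\,q_k'/q_k=O(e^{-s}+\epsilon e^s).$$
Let $\mathcal G=\sum_k\big(\omega_k-\alpha_k-\alpha_k\log(\omega_k/\alpha_k)\big)$, omitting the logarithm when $\alpha_k=0$. By Assumption 2,
$$\frac{d\mathcal G}{ds}=(\omega-\alpha)\cdot(\mathbf 1-G\omega+\varrho)\le-c|\omega-\alpha|^2-c\sum_{\alpha_k=0}\omega_k+C|\varrho|^2 .$$
Since $\int|\varrho|^2ds\le C$, the function $\mathcal G$ is bounded. On its sublevel sets,
$$c|\omega-\alpha|^2\le\mathcal G\le C\Big(|\omega-\alpha|^2+\sum_{\alpha_k=0}\omega_k\Big).$$
So $d\mathcal G/ds\le-c\,\mathcal G+C|\varrho|^2$, which gives the lemma. ∎

### A.3 Proof of Lemma 3

Work in the intermediate regime. For each $a$, Lemmas 1 and 2 give $q\to\bar q$ and
$$\tau^2\sigma(z_k)'=\tau^2\frac{\lambda_k}{q_k}(G\lambda)_k\to\frac{\alpha_k}{4\bar q_k}.$$
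The convergence is dominated by $e^{CR}$.

Put $\bar r=\frac1N\sum_k\bar r_k$. In every $L^p(\Omega)$ with $p<\infty$, we have $u\to\mu$, $H_k\to\mu$, $\beta\to\beta^0$, and
$$\dot u\to\bar r\beta^0\sigma'(\mu),\qquad\dot\beta\to\bar r\sigma(\mu).$$
It follows that
$$H_k'=\epsilon\,\bar r\beta^0\sigma'(\mu)+\frac{\mu\alpha_k}{4\bar q_k\tau^2}+o(\epsilon+\tau^{-2}).$$
Up to errors of the same order,
$$r_k'=-c_1\epsilon-\Gamma'(\mu)\frac{\mu\alpha_k}{4\bar q_k\tau^2},\qquad \big(\log\mathbb E[u\beta\sigma'(H_k)]\big)'=c_0\epsilon+\frac{\Gamma''(\mu)}{\Gamma'(\mu)}\,\frac{\mu\alpha_k}{4\bar q_k\tau^2}.$$
Here $c_1=\bar r\big(\sigma(\mu)^2+\sigma'(\mu)^2\,\mathbb E(\beta^0)^2\big)>0$, and $c_0$ does not depend on $k$.

To finish, use $q_k=\frac1Nr_k\,\mathbb E[u\beta\sigma'(H_k)]$ and $\bar q_k=\mu\bar r_k\Gamma'(\mu)/N$. ∎

## B The sign of the limiting Jacobian: proof of Lemma 4

We work with the frozen system. There $q$ does not depend on $a$, and $|q-\bar q|\le C/(1+\tau)$. For a parameter $\tau_0\ge1$, put
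$$s=\log(1+\tau/\tau_0),\qquad \omega=2(\tau_0+\tau)\lambda,\qquad\hat\omega=\omega\odot\sigma(z),\qquad\tilde\omega_k=8(\tau_0+\tau)\bar q_ke^{-2z_k}.$$
We have $\omega_k=\tilde\omega_k(q_k/\bar q_k)(1+e^{-2z_k})^{-2}$. So while $\tilde\omega$ is bounded, both $\omega$ and $\hat\omega$ equal $\tilde\omega+O(1/(1+\tau))$, uniformly in $\tau_0$. Moreover,
$$\frac{d\tilde\omega}{ds}=\tilde\omega\odot(\mathbf 1-G\omega)=\tilde\omega\odot(\mathbf 1-G\tilde\omega)+O\Big(\frac1{1+\tau}\Big).\tag{14}$$

The unperturbed field vanishes at $\alpha$, with Jacobian $\operatorname{diag}(\mathbf 1-G\alpha)-\operatorname{diag}(\alpha)G$. This matrix is block triangular with respect to the support of $\alpha$. By Assumption 2, all its eigenvalues are negative.

**Regularity.** Take $\tau_0=1$ and a real point $a_0$. By Lemma 2, $\tilde\omega\to\alpha$. For complex $a$ near $a_0$, the solution is holomorphic in $a$ up to a large time, at which $\tilde\omega$ is close to $\alpha$.

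From then on, the right side of (14) is holomorphic in $\tilde\omega$, and linear stability gives $|\tilde\omega-\alpha|\le Ce^{-cs}$ uniformly in $a$. The estimates of Step 1 in Section 2.3 therefore hold uniformly. So $\Lambda_a$ and $\ell_a$ are uniform limits of holomorphic functions, and $K_a$ is analytic.

The bounds of Lemmas 1 and 2 are locally uniform in the labels, and the frozen system depends continuously on the labels over bounded times. Hence $K_a$ is continuous in them.

**Both signs.** Let $Mv=\kappa v$ with $v\neq0$. Then $\alpha\odot v\ne0$, and it is an eigenvector of the above Jacobian with eigenvalue $-\kappa$.

Fix a small $\delta\ne0$. Choose $\tau_0$ so large that
$$\int_0^\infty\frac{ds}{1+\tau}=\int_0^\infty\frac{d\tau}{(1+\tau)(\tau_0+\tau)}\le\delta^2 .$$
Then choose $a$ so that $\tilde\omega(0)=\alpha+\delta\,\alpha\odot v+\delta^2\mathbf 1$, which is a positive vector.

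By linear stability and Duhamel's formula in (14), both $\sup|\tilde\omega-\alpha|$ and $\int|\tilde\omega-\alpha|\,ds$ are $O(\delta)$. A second application of the formula gives
$$\hat\omega=\alpha+\delta e^{-\kappa s}\,\alpha\odot v+\varrho,\qquad\int_0^\infty\big(|\varrho|+|\omega-\hat\omega|\big)\,ds=O(\delta^2).\tag{15}$$

Let $\xi(s)=\tau_0^\kappa P\Lambda_av$. It solves $d\xi/ds=-G(\hat\omega\odot\xi)$, and
$$e^{\kappa s}\xi(s)=\lim_{s'\to\infty}e^{-\kappa(s'-s)}P(s)P(s')^{-1}v.$$
Apply (6) from the initial time $s$, with $E=G\operatorname{diag}(\hat\omega-\alpha)$. Since $\int|E|\,ds=O(\delta)$, we obtain $\xi(s)=e^{-\kappa s}(v+O(\delta))$ uniformly in $s$.

We have $(G\alpha)_k=1$ unless $\alpha_k=0$, and in that case $\hat\omega_k=\varrho_k$. Therefore
$$\frac d{ds}(\alpha\cdot\xi)=-\hat\omega\cdot\xi+O(|\varrho|e^{-\kappa s}).\tag{16}$$
Integrating (16) gives
$$2\tau_0^\kappa\,\ell_a\Lambda_av=\int_0^\infty\omega\cdot\xi\,ds=\alpha\cdot\xi(0)+O(\delta^2).$$
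Next, integrate (16) with the factor $e^s$. Since $\kappa>1$, we have $e^s\xi\to0$. Using (15),
$$\alpha\cdot\xi(0)=\int_0^\infty e^s(\hat\omega-\alpha)\cdot\xi\,ds+O(\delta^2)=\frac{\delta}{2\kappa-1}\sum_k\alpha_kv_k^2+O(\delta^2).$$
So $K_av$ has the sign of $\delta$, which was arbitrary. ∎

## References

[AOY19] D. Araújo, R. I. Oliveira, and D. Yukimura, *A mean-field limit for certain deep neural networks*, arXiv:1906.00193 (2019).

[BG98] Y. Brenier and E. Grenier, *Sticky particles and scalar conservation laws*, SIAM Journal on Numerical Analysis 35 (1998).

[FLYZ21] C. Fang, J. D. Lee, P. Yang, and T. Zhang, *Modeling from features: a mean-field framework for over-parameterized deep neural networks*, Conference on Learning Theory, 2021.

[Goh77] B. S. Goh, *Global stability in many-species systems*, The American Naturalist 111 (1977).

[Lev48] N. Levinson, *The asymptotic nature of solutions of linear systems of differential equations*, Duke Mathematical Journal 15 (1948).

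[Miy26] T. Miyagawa, *A link between shock-wave theory and symmetry-reduced stochastic gradient descent for artificial neural networks*, arXiv:2606.18303 (2026).

[Ngu19] P.-M. Nguyen, *Mean field limit of the learning dynamics of multilayer neural networks*, arXiv:1902.02880 (2019).

[NP23] P.-M. Nguyen and H. T. Pham, *A rigorous framework for the mean field limit of multilayer neural networks*, Mathematical Statistics and Learning 6 (2023); arXiv:2001.11443.

[PN21] H. T. Pham and P.-M. Nguyen, *Global convergence of three-layer neural networks in the mean field regime*, International Conference on Learning Representations, 2021; arXiv:2105.05228.

[SHN+18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, *The implicit bias of gradient descent on separable data*, Journal of Machine Learning Research 19 (2018).

[SS22] J. Sirignano and K. Spiliopoulos, *Mean field analysis of deep neural networks*, Mathematics of Operations Research 47 (2022); arXiv:1903.04440.

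[YPCZ25] Y. Yang, T. Poggio, I. Chuang, and L. Ziyin, *Topological invariance and breakdown in learning*, arXiv:2510.02670 (2025).

[Zel70] Ya. B. Zel'dovich, *Gravitational instability: an approximate theory for large density perturbations*, Astronomy and Astrophysics 5 (1970).
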